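# Inescapable traps and a sharp threshold for one-end control of the Kuramoto–Sivashinsky equation with spatially-varying anti-diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two boundary inputs at one end are known to stabilize the hinged Kuramoto–Sivashinsky equation locally, at any rate, for every Lipschitz anti-diffusion coefficient. We prove that this result has no global or semiglobal version. For an open set of sign-changing coefficients, an open set of initial states stays away from the origin for all time, whatever inputs are applied. We also locate the onset of this obstruction in the family $\lambda(x)=N^2\big(2\operatorname{sech}^2(N(1-x))-1\big)+Nm(x)$ with $N$ large. There is an explicit constant $m_*\approx7.34$ such that trapped states exist if $m(1)>m_*$, whereas one input steers every state arbitrarily close to the origin if $m(1)<m_*$. Since the equation has no maximum principle, the main difficulty is to rule out escape by very large inputs. We do so with a one-sided estimate that holds for every Lipschitz coefficient, uniformly in time and in the inputs. The same estimate shows that global approximate controllability from one end fails for every such coefficient, constants included, even in unlimited time.

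## 1. Introduction

### 1.1. Summary of results

Consider the Kuramoto–Sivashinsky (KS) plant
$$
\begin{gathered}
u_t+u_{xxxx}+(\lambda(x)u_x)_x+uu_x=0,\qquad 0<x<1,\\
u(1,t)=u_{xx}(1,t)=0,\qquad u(0,t)=U_1(t),\qquad u_{xx}(0,t)=U_2(t),
\end{gathered}\tag{1.1}
$$
with $u(\cdot,0)=u_0\in L^2(0,1)$. Bhan, Krstic and Shi [1, Thm. 1.1] proved that, for every $\lambda\in W^{1,\infty}(0,1)$ and every prescribed rate, a linear feedback through $(U_1,U_2)$ makes all solutions with small $\|u_0\|$ decay exponentially at that rate. Their theorem leaves no restriction on the plant. We ask whether some other controller can remove the restriction on the initial state.

To cover all controllers at once, we impose no condition at $x=0$. A *trajectory* on $[0,t_f]$ is a function $u$ that belongs to $C([0,t_f];L^2(\xi,1))\cap L^2(0,t_f;H^2(\xi,1))$ for every $\xi>0$, vanishes at $x=1$, has initial value $u_0\in L^2(0,1)$, and satisfies
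$$
\frac{d}{dt}\int u\varphi+\int u_{xx}\varphi''-\int\lambda u_x\varphi'-\frac12\int u^2\varphi'=0\tag{1.2}
$$
for every $\varphi\in H^2(0,1)$ that vanishes near $0$ and at $1$.

For $N\ge1$ and $m\in W^{1,\infty}(0,1)$, let
$$
\lambda_{N,m}(x)=N^2\big(2\operatorname{sech}^2(N(1-x))-1\big)+Nm(x),\tag{1.3}
$$
and set
$$
\mu_*=\min_{\pi/2<\vartheta<\pi}\vartheta\Big(|\tan\vartheta|+\frac{|\cot\vartheta|}{3}\Big),\qquad m_*=\frac{\pi^2}{4}\mu_*\approx7.34.\tag{1.4}
$$
For large $N$, the coefficient (1.3) is diffusive except in a thin anti-diffusive layer at the uncontrolled end.

**Theorem 1.1 (An explicit threshold separates local from global control).** *Fix $m\in W^{1,\infty}(0,1)$ and consider (1.1) with $\lambda=\lambda_{N,m}$.*

*(i) Let $m(1)>m_*$. There are $c_0>0$ and a nonempty open set $\mathcal O\subset L^2(0,1)$ such that, for all large $N$, every trajectory with $u_0\in N^2\mathcal O$ satisfies*
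$$
\|u(t)\|\ge c_0N^2\tag{1.5}
$$
*at all times. Moreover, for each $R>0$ there is $K>0$ such that, for all large $N$, every trajectory with $\|u_0\|\le RN^2$ and $\|u(t_0)\|_{L^2(1/2,1)}\ge KN^2$ satisfies (1.5) for all $t\ge t_0$. All choices are uniform on the classes $\{\|m\|_{W^{1,\infty}}\le M,\ m(1)\ge m_1\}$ with $m_1>m_*$.*

*(ii) Let $m(1)<m_*$. For all large $N$ the following holds. For every $u_0\in L^2(0,1)$ and $\rho>0$, there are a time $t_f$ and a piecewise constant input $U_1$ such that the solution with $U_2\equiv0$ satisfies $\|u(t_f)\|\le\rho$.*

In case (i), no controller stabilizes the plant globally or semiglobally, even if it is nonlinear, time-varying or adaptive. The second assertion of (i) says that one large transient is irreversible. In case (ii), switching at $t_f$ to the feedback of [1] drives every state to zero at any prescribed asymptotic rate. For large $N$ the origin is linearly unstable as soon as $m(1)>\pi^2/4$, so unstable plants occur on both sides of $m_*$.

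**Corollary 1.2 (A short modification of any coefficient creates a trap).** *Let $\lambda_0\in W^{1,\infty}(0,1)$ and $\ell\in(0,1/2)$. There is $\lambda_1\in W^{1,\infty}(0,1)$, equal to $\lambda_0$ on $[0,1-2\ell]$, with the following property. For every $\lambda$ in a $W^{1,\infty}$ neighborhood of $\lambda_1$, all trajectories from a fixed nonempty open set of initial states stay at a fixed positive distance from the origin.*

The estimate behind part (i) holds for every plant.

**Theorem 1.3 (Positive mass near the actuator bounds the state).** *For every $\lambda\in W^{1,\infty}(0,1)$ and $\ell\in(0,1/2]$ there is $C$ such that every trajectory satisfies, at all times,*
$$
\|u(t)\|_{L^2(\ell,1)}\le C\Big(1+\|u_0\|+\int_0^\ell u_+(x,t)\,dx\Big)^{5/4}.\tag{1.6}
$$

The constant depends neither on time nor on the inputs. Hence, from a given $u_0$, a target that is nonpositive on $(0,\ell)$ and sufficiently large on $(\ell,1)$ cannot be approximately reached in any time.

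### 1.2. Related work

*A. Boundary control of Kuramoto–Sivashinsky.* Liu and Krstic [2] obtained global stabilization for constant $\lambda<4\pi^2$, using feedback at both ends. For (1.1), local rapid stabilization is due to Coron and Lü [3] for noncritical constant $\lambda$ and to [1] in general. Local controllability to trajectories was proved in [4] for clamped conditions, and [5] is a recent design for the linearized hinged plant. These works leave open what inputs at one end can do for large states.

*B. Obstructions for second-order equations.* For the viscous Burgers equation, approximate controllability fails in each fixed time [6], and global null controllability fails in small time [7]. Shirikyan [8] showed that approximate controllability fails even in unlimited time, although every state can be steered to any uncontrolled trajectory. Theorem 1.3 is a fourth-order counterpart of his negative result. Theorem 1.1(i) shows that his positive result has no counterpart for (1.1). Singular barriers are classical in the second-order theory, and we use one in Section 4. They rely on comparison, which is unavailable for (1.1).

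*C. Kuramoto–Sivashinsky as a perturbation of Burgers.* Giacomelli and Otto [9] bounded periodic KS solutions by treating large solutions as approximate entropy solutions of the inviscid Burgers equation. That the quadratic entropy forces the potential to be a viscosity solution is due to De Lellis, Otto and Westdickenberg [10]. Li, Ke, Qiu and Zhang [11] recently proved a quantitative Hopf–Lax comparison for KS on the line, under a global bound on the velocity. Our Lemmas 3.3 and 3.4 follow this line of thought. Here no global bound is available, because the inputs are arbitrary, and the estimates must hold up to the hinged end uniformly in $N$.

### 1.3. Contributions

1. *An obstruction to global stabilization that holds for all time and all inputs.* It is robust in the coefficient and in the initial state. It is not caused by blow-up, since the uncontrolled plant has an absorbing ball (Lemma 6.1).
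2. *The exact threshold for the obstruction in the family (1.3) with $N$ large.*
3. *A bound on the reachable set for every Lipschitz coefficient.*

The main technical tool is an approximate minimum principle for the potential of $u$, which needs only a local energy bound and a lower bound on the potential.

### 1.4. Organization of the paper

| Result | Role | Section |
|---|---|---|
| Lemma 2.1 | Coercivity, uniformly in $N$ | 2 |
| Theorem 3.5 | A large state forces a large drop of the potential, which gives Theorem 1.3 | 3 |
| Lemmas 4.1, 4.2 | Bounded trajectories converge to a Burgers problem with a trap | 4 |
| Theorem 1.1(i), Corollary 1.2 | No input escapes the trap | 5 |
| Theorem 1.1(ii) | Global steering below the threshold | 6 |

Appendix A justifies the differentiation of nonlinear functionals in time.

### 1.5. Notation

We write $\|\cdot\|$ for the $L^2(0,1)$ norm and $f_+=\max\{f,0\}$. Integrals without limits are spatial. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. The positive constants $c,C$ may change from line to line and never depend on $N$.

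## 2. The plant operator factorizes

Set $\delta=1/N\in(0,1]$ and $u(x,t)=N^2v(x,N^2t)$. Define
$$
S=\operatorname{sech}\frac{1-x}{\delta},\qquad T=\tanh\frac{1-x}{\delta},\qquad Bp=\delta p'-Tp,\qquad Lz=B(z').
$$
Then $\delta S'=TS$, $\delta T'=-S^2$ and $T(1)=0$. Integration by parts gives
$$
\int Bp\,Bq=\int\big(\delta^2p'q'+(1-2S^2)pq\big)+\delta T(0)p(0)q(0).\tag{2.1}
$$
Thus (1.2) with $\lambda=\lambda_{N,m}$ becomes
$$
\frac d{dt}\int v\varphi+\int Lv\,L\varphi-\delta\int mv_x\varphi'-\frac\beta2\int v^2\varphi'=0\tag{2.2}
$$
with $\beta=1$. Other values $\beta\in[0,1]$ occur only in Sections 4.1 and 6. Taking $\delta=1$ and a suitable $m$ yields every $\lambda\in W^{1,\infty}(0,1)$.

Let $\Theta(x)=\int_0^xS\big/\int_0^1S$. Then $L\Theta=0$ and $0\le\Theta(x)\le x$. As $\delta\to0$, the probability density $\Theta'$ tends to zero uniformly away from $x=1$, and
$$
\delta\|\Theta'\|^2\to4/\pi^2.\tag{2.3}
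$$

**Lemma 2.1 (Uniform coercivity).** *Let $z\in H^2\cap H_0^1(0,1)$. Then*
$$
\delta\|z'\|^2\le\|z\|\|Lz\|,\qquad \|z\|_\infty^2\le3\|z\|\|Lz\|,\qquad \|z\|_\infty^2\le2\delta^{-1/2}\|z\|^{3/2}\|Lz\|^{1/2}.\tag{2.4}
$$
*Moreover, $z=\tilde z-\tilde z(1)\Theta$, where $\tilde z$ depends linearly on $z$, $\tilde z(0)=0$, and $\|\tilde z'\|\le2\|Lz\|$.*

*Proof.* If $z(\xi)z'(\xi)=0$, then
$$
-\int_0^\xi z\,Lz=\delta\int_0^\xi z'^2+\frac12T(\xi)z(\xi)^2+\frac1{2\delta}\int_0^\xi S^2z^2 .
$$
Taking $\xi=1$ gives the first inequality. The third then follows from $\|z\|_\infty^2\le2\|z\|\|z'\|$. For the second, let $\xi$ maximize $|z|$. If $1-\xi\ge\delta$, use the identity and $T(\xi)>2/3$. Otherwise $z(\xi)^2\le\delta\|z'\|^2$.

Finally, define $\tilde z'(x)=-\delta^{-1}\int_x^1\frac{S(x)}{S(y)}Lz(y)\,dy$. Since $S(x)/S(y)\le2e^{-(y-x)/\delta}$, we have $\|\tilde z'\|\le2\|Lz\|$. Also $B(z'-\tilde z')=0$, so $z-\tilde z$ is a multiple of $\Theta$. The condition $z(1)=0$ determines the multiple. ∎

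Every trajectory has a *potential* $h$, continuous on $(0,1]\times[0,t_f]$, such that $h_x=v$ and
$$
\frac d{dt}\int h\psi=\int Lv\,B\psi-\delta\int mv_x\psi-\frac12\int v^2\psi\tag{2.5}
$$
for all $\psi\in H^1(0,1)$ vanishing near $0$. Indeed, if $\int\psi=0$, this is (2.2) with $\varphi'=\psi$. Imposing it for one $\psi$ of nonzero mean fixes $h$ up to a constant. If $\psi$ is also smooth and $\psi'(1)=0$, then (2.5) reads
$$
\frac d{dt}\int h\psi=-\int v\,(\mathcal H\psi)'-\frac12\int v^2\psi,\qquad \mathcal H\psi=-\delta^2\psi''+(1-2S^2-\delta m)\psi.\tag{2.6}
$$

## 3. A large state forces a large drop of the potential

Fix $r\in(0,1/12]$ and $M\ge\|m\|_{W^{1,\infty}}$. In this section $v$ is any trajectory, $\delta\in(0,1]$ is arbitrary, and constants depend only on $r$ and $M$.

### 3.1. Flux controls energy

Let $\zeta_j(x)=\zeta(x/r-j)$. Let $\psi_0$ be the multiple of $\zeta_1^6(1+S/\delta)$ with integral one. The normalizing factor is bounded above and below uniformly in $\delta$. Define the mean potential, the flux, the energy and the size by
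$$
\bar h=\int\psi_0h,\qquad F=\int\psi_0v^2,\qquad E=\int\zeta_2^4v^2,\qquad J=(1+E)^{1/3}+\delta^{2/7}(1+E)^{3/7}.
$$
Then $\|v\|^2_{L^2(3r,1)}\le E\le CF$, and
$$
J\le Y\quad\Longrightarrow\quad E\le Y^3\ \text{ and }\ \delta E\le Y^{7/3}.\tag{3.1}
$$

**Lemma 3.1 (Flux and energy inequalities).** *We have*
$$
\bar h'\le C-F/4,\qquad \max_{[2r,1]}|h-\bar h|\le CF^{1/2},\qquad J'\le CF.\tag{3.2}
$$
*Moreover, $z=\zeta_3^2v$ satisfies*
$$
\frac d{dt}\|z\|^2+c\|Lz\|^2\le C(1+E)^{5/3}.\tag{3.3}
$$

*Proof.* Since $\mathcal H(1+S/\delta)=1-2S^2-\delta m-mS$, we have $|(\mathcal H\psi_0)'|\le C\psi_0$ on $[2r,1]$. On $[r,2r]$ we have $|(\mathcal H\psi_0)'|\le C\zeta_1^3$. Hence $\int|(\mathcal H\psi_0)'|^2/\psi_0\le C$, and (2.6) gives the first inequality. The second follows from
$$
h(y)-\bar h=\int v(x)\Big(\int_0^x\psi_0-\mathbf 1_{x>y}\Big)dx,
$$
because the square of the bracket is at most $C\psi_0(x)$ when $y\ge2r$.

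Now let $j\in\{2,3\}$, $z=\zeta_j^2v$ and $F_j=\int_{jr}^1v^2\ge\|z\|^2$. Testing (2.2) with $\zeta_j^4v$ gives
$$
\frac12\frac d{dt}\|z\|^2+\int Lv\,L(\zeta_j^4v)=\delta\int m\big(z_x^2-|(\zeta_j^2)'|^2v^2\big)+\frac13\int(\zeta_j^4)'v^3 .
$$
Integrating by parts and using $\delta v_{xx}=Lv+Tv_x$, we find
$$
\delta^2\|\zeta_jv_x\|^2\le C\big(\|\zeta_j^2Lv\|F_j^{1/2}+F_j\big).
$$
The product rule $L(fv)=fLv+2\delta f'v_x+(Lf)v$, with $f=\zeta_j^4$ and $f=\zeta_j^2$, therefore gives $\int Lv\,L(\zeta_j^4v)\ge c\|Lz\|^2-CF_j$.

The term containing $m$ is absorbed using the first inequality in (2.4). The cubic term is at most $C\|z\|_\infty\|z\|^{1/2}F_j^{3/4}$. We insert either of the other two inequalities in (2.4) and apply Young's inequality. Since $\|z\|^2\le F_j$, we obtain
$$
\frac d{dt}\|z\|^2+c\|Lz\|^2\le CF_j\Big(1+\min\big\{\|z\|^{4/3},\ \delta^{-2/7}\|z\|^{8/7}\big\}\Big).
$$
For $j=2$ we have $F_2\le CF$, which gives $J'\le CF$. For $j=3$ we have $F_3\le E$, which gives (3.3). ∎

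### 3.2. Low values of the potential persist forward in time

Define the *floor*
$$
\underline h(t)=\min\Big\{\bar h(t),\ \min_{[2r,1]}h(\cdot,t)\Big\}.
$$
It satisfies $\underline h\ge\min_{[r,1]}h$ and $\underline h\ge\bar h-CF^{1/2}$.

**Lemma 3.2 (The whole potential follows its floor).** *Suppose that $\underline h\le k$ on $[s,s+\tau]$, where $0<\tau\le1$. Then $\bar h\le k+C/\tau$ on $[s+\tau/2,s+\tau]$. At some time in that interval, $\max_{[2r,1]}h\le k+C/\tau$.*

*Proof.* By (3.2), $f=\bar h-k$ satisfies $f'\le C-cf_+^2$. This gives the first claim. Suppose that $\max_{[2r,1]}h>k+K/\tau$ throughout $[s+\tau/2,s+\tau]$. On that interval, $g=K/\tau-f$ satisfies $(K-C)/\tau\le g\le CF^{1/2}$, and hence $g'\ge cg^2-C$. For large $K$ this forces blow-up within time $\tau/2$, which is impossible. ∎

**Lemma 3.3 (Forward persistence).** *If $J(s)\le Y$, $x\in[4r,1]$ and $s\le t\le s+1$, then*
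$$
\underline h(t)\le h(x,s)+CY^{14/15}.
$$

*Proof.* Let $\varrho$ be a probability density supported in $[1,2]$ that is the sixth power of a smooth function. For $0<\ell\le r/2$, set
$$
\psi_\ell(y)=\ell^{-1}\varrho\big((x-y)/\ell\big),\qquad h_\ell=\int h\psi_\ell,\qquad g(\ell)=\delta^2\ell^{-3}+\ell^{-1}.
$$
The support of $\psi_\ell$ lies in $[3r,1-\ell]$, where $|(S^2)'|\le C/\ell$. Consequently,
$$
\int\frac{|(\mathcal H\psi_\ell)'|^2}{\psi_\ell}\le Cg(\ell)^2,\qquad |\partial_\ell h_\ell|\le2\Big(\int\psi_\ell v^2\Big)^{1/2}.
$$
Let $\ell$ start from $\ell_0=\frac r4(Y^{-2}+\delta Y^{-7/15})$ at time $s$, solve $\ell'=g(\ell)$ until it reaches $r/2$, and then stay constant. By (2.6), the total time derivative of $h_\ell$ is at most $Cg(\ell)^2$. While $\ell$ grows, $g^2\,dt=g\,d\ell$. Therefore
$$
\underline h(t)\le h_{\ell(t)}(t)\le h(x,s)+(2\ell_0E(s))^{1/2}+C\big(\delta^2\ell_0^{-2}+\log(1/\ell_0)\big).
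$$
By (3.1), each error term is at most $CY^{14/15}$. ∎

### 3.3. Low values of the potential persist backward in time

The next lemma replaces the minimum principle. Set $\gamma=0.95$, so that $14/15<\gamma<1$.

**Lemma 3.4 (Approximate minimum principle).** *The following holds for all sufficiently large $Y$. Suppose that $0\le t-s\le Y^{-0.98}$, that $J\le2Y$ on $[s,t]$, and that $h\ge-Y^\gamma$ on $[4r,1]\times[s,t]$. If $h(x_0,t)\le Y^\gamma$ at some $x_0\in[5r,1]$, then*
$$
h(x_1,s)\le(2Y)^\gamma\quad\text{at some }x_1\in[x_0-2Y^{-0.01},1].
$$

*Proof.* We weight the energy by an exponential of $-h$. With this weight, convection produces a quartic dissipation, which absorbs the errors caused by the fourth derivative.

*Step 1: the weight.* Set
$$
\nu=Y^{0.94},\qquad d=Y^{-0.01},\qquad n=\lceil10/d\rceil,\qquad \alpha_0=\nu n/d .
$$
For large $Y$ we have $2d\le r$, $\nu^2\le\alpha_0^2\le\nu^3$ and $\alpha_0^2/\nu\le CY^{0.98}$. Let $\chi(x)=\zeta((x-x_0+2d)/d)$ and $\omega=\chi^ne^{-h/\nu}$. Where $\chi>0$, define
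$$
a=\nu n\chi'/\chi,\qquad \alpha=\alpha_0/\chi,\qquad q=|v|+\alpha .
$$
Then $q\ge\alpha_0\ge\nu$, and
$$
\omega_x=\omega(a-v)/\nu,\qquad |a|\le C\alpha,\qquad |a'|+|\alpha'|\le C\alpha^2/\nu .
$$
We use two dissipation terms and three error terms:
$$
\begin{gathered}
\mathcal D=\int\omega(Lv)^2,\qquad \mathcal Q=\frac1\nu\int\omega q^4,\\
\mathcal X=\frac{\delta^2}{\nu^2}\int\omega q^2v_x^2,\qquad \mathcal S=\frac{\delta^2}{\nu^4}\int\omega q^6,\qquad \mathcal A=\frac{\alpha_0^4}{\nu}\int\omega\chi^{-6}.
\end{gathered}
$$
Because $n\ge10$ and $v(1,t)=0$, the integrations by parts below produce no boundary terms.

*Step 2: the error terms.* Let $P=v^3/3+\alpha^2v$, so that $|P|\le q^3$. We have
$$
\int\omega(v^2+\alpha^2)v_x^2=-\int\omega\Big(v_{xx}+\frac{a-v}{\nu}v_x\Big)P-2\int\omega\alpha\alpha'vv_x .
$$
Multiply by $\delta^2/\nu^2$ and use $\delta v_{xx}=Lv+Tv_x$. The Cauchy–Schwarz inequality gives
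$$
\mathcal X\le C\mathcal D^{1/2}\mathcal S^{1/2}+C\mathcal X^{1/2}(\mathcal Q/\nu+\mathcal S)^{1/2},
$$
and hence
$$
\mathcal X\le C\big(\mathcal D^{1/2}\mathcal S^{1/2}+\mathcal S+\mathcal Q/\nu\big).\tag{3.4}
$$
Next,
$$
\sup_x\omega v^4\le C\int\omega\big(q^3|v_x|+q^5/\nu\big)\le C\delta^{-1}\nu^{3/2}\mathcal Q^{1/2}(\mathcal X+\mathcal S)^{1/2}.
$$
Since $\int\omega v^6\le E\sup_x\omega v^4$ and $\alpha_0^2\le\nu^3$, it follows that
$$
\mathcal S\le C\delta E\nu^{-5/2}\,\mathcal Q^{1/2}(\mathcal X+\mathcal S)^{1/2}+C\mathcal A .
$$
By (3.1), $\delta E\nu^{-5/2}\le CY^{7/3-2.35}$, which tends to zero as $Y\to\infty$. With (3.4), this gives $\mathcal S\le o(1)(\mathcal D+\mathcal Q)+C\mathcal A$. Using (3.4) again, for every $\kappa>0$ and all large $Y$,
$$
\mathcal X+\mathcal S\le\kappa(\mathcal D+\mathcal Q)+C_\kappa\mathcal A.\tag{3.5}
$$

*Step 3: the weighted energy.* Let $W=\frac12\int\omega v^2$ and
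$$
\Psi=(\omega v)_x+\frac{\omega v^2}{2\nu}=\omega(v_x+G),\qquad G=\frac{av-v^2/2}{\nu}.
$$
The variational derivative of $W$ with respect to $h$ is $-\Psi$. Thus (2.5) gives
$$
W'=-\int Lv\,B\Psi+\delta\int mv_x\Psi+\frac12\int v^2\Psi.\tag{3.6}
$$
For the first term, write $B\Psi=\omega(Lv+\mathcal R)$, where
$$
\mathcal R=\delta G_x-TG+\frac{\delta(a-v)}{\nu}(v_x+G),\qquad |\mathcal R|\le C\Big(\frac{\delta q|v_x|}{\nu}+\frac{q^2}{\nu}+\frac{\delta q^3}{\nu^2}\Big).
$$
That term is therefore at most $-\mathcal D/2+C(\mathcal X+\mathcal Q/\nu+\mathcal S)$.

For the second term, note that $\int\omega q^2\le\nu^{-1}\int\omega q^3\le\mathcal Q/\nu$. Since $T'\le0$,
$$
\delta\int\omega v_x^2=-\int\omega v\,Lv+\frac12\int(\omega T)_xv^2-\delta\int\omega_xvv_x\le C\nu^{-1/2}(\mathcal D+\mathcal Q+\mathcal X).
$$
The same bound holds for $\delta\int\omega|v_xG|$, and hence for the second term.

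The third term supplies the quartic dissipation:
$$
\frac12\int v^2\Psi=\frac1\nu\int\omega\Big(-\frac{v^4}{12}+\frac{av^3}{3}\Big)\le-c\mathcal Q+C\mathcal A .
$$
Combining these bounds with (3.5), we obtain for large $Y$
$$
W'+c(\mathcal D+\mathcal Q)\le C\mathcal A.\tag{3.7}
$$

*Step 4: the total weight.* Let $Z=\int\omega$. We have $|B\omega|\le C\omega q/\nu$ and $\delta\int\omega|v_x|\le\mathcal X/\nu^2+\int\omega q^2$. By (2.5) and (3.5),
$$
Z'\le\frac C\nu\int\omega q^2+\frac{C}{\nu^3}(\mathcal D+\mathcal X)\le\frac{C}{\alpha_0^2}(\mathcal D+\mathcal Q+\mathcal A).
$$
Set $\Phi=Z+K\alpha_0^{-2}W$ with $K$ a large constant. Then (3.7) gives
$$
\Phi'\le\frac{C\alpha_0^2}{\nu}\int\omega\chi^{-6}\le CY^{0.98}\big(\Phi+2^{-n}e^{1/d}\big).
$$
In the last step we split the integral at $\chi=1/2$ and used $-h/\nu\le Y^\gamma/\nu=1/d$. Note that $2^{-n}e^{1/d}\le e^{-5/d}$.

Suppose the conclusion fails. Since $2^\gamma>1.9$, we then have $\Phi(s)\le CY^3e^{-1.9/d}$, and Gronwall's inequality gives the same bound for $\Phi(t)$. On the other hand, (3.1) gives $h(\cdot,t)\le Y^\gamma+C$ on $[x_0-Y^{-3},x_0]$, where $\chi=1$. Hence $\Phi(t)\ge cY^{-3}e^{-1/d}$. Since $1/d=Y^{0.01}$, the two bounds are incompatible for large $Y$. ∎

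### 3.4. The one-sided estimate

**Theorem 3.5 (Size is bounded by the drop of the potential).** *Let $\|v(0)\|\le R$ and $0\le t\le t'\le t+1/2$. Then*
$$
J(t)\le C\big(1+R+\Gamma^{1/\gamma}\big),\qquad \Gamma=\Big(\min_{[6r,1]}h(\cdot,t)-\underline h(t')\Big)_+ .
$$

*Proof.* We show that otherwise $J$ doubles infinitely often backward in time. Normalize $h$ so that $\min_{[6r,1]}h(\cdot,t)=0$. Then $\underline h(t')\ge-\Gamma$. Suppose that
$$
Y_0:=J(t)>K(1+R+\Gamma^{1/\gamma}),
$$
and set $Y_j=2^jY_0$. For $K$ large, $\sum_jY_j^{-0.98}\le1/2$ and $\sum_j2Y_j^{-0.01}\le r$. We construct times $t_j\in[0,t]$ and points $x_j\le1$ such that
$$
J(t_j)=Y_j,\qquad h(x_j,t_j)\le Y_j^\gamma,\qquad t_j\ge t-\sum_{i<j}Y_i^{-0.98},\qquad x_j\ge6r-\sum_{i<j}2Y_i^{-0.01}.
$$
Start with $t_0=t$ and a minimizer $x_0$ of $h(\cdot,t)$ on $[6r,1]$.

Given $(x_j,t_j)$, write $Y=Y_j$ and $\tau=Y^{-0.98}$. Let $s$ be the smallest time in $[\max\{0,t_j-\tau\},t_j]$ such that $J\le2Y$ on $[s,t_j]$. Lemma 3.3, with final time $t'$, gives
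$$
h\ge-\Gamma-CY^{14/15}\ge-Y^\gamma\quad\text{on }[4r,1]\times[s,t_j].
$$
Lemma 3.4 therefore supplies $x_{j+1}\ge x_j-2Y^{-0.01}$ with $h(x_{j+1},s)\le(2Y)^\gamma$. If $J(s)=2Y$, we set $t_{j+1}=s$. Otherwise $s=0$ or $s=t_j-\tau$. We exclude both cases using the bound $\bar h(t_j)\ge\bar h(t')-C\ge-Y^\gamma$, which follows from (3.2).

If $s=0$, then $\bar h(0)\le(2Y)^\gamma+R$. By (3.2),
$$
Y=J(t_j)\le J(0)+C\int_0^{t_j}F\le C(1+R+Y^\gamma).
$$
This is false for large $K$.

If $s=t_j-\tau$, Lemma 3.3 gives $\underline h\le CY^\gamma$ on $[s,t_j]$. By Lemma 3.2, $\bar h(s+\tau/2)\le C/\tau$. Hence $\int_{s+\tau/2}^{t_j}F\le C/\tau$. At some time in this interval, $E\le C\tau^{-2}$ and so $J\le C\tau^{-6/7}$. Integrating $J'\le CF$ from that time gives $Y\le C/\tau=CY^{0.98}$, which is again false.

The construction thus continues indefinitely. This contradicts the continuity of $J$ on $[0,t]$. ∎

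*Proof of Theorem 1.3.* Take $\delta=1$, $m=\lambda+1-2S^2$, $r=\ell/6$ and $t'=t$. Since $\underline h\ge\min_{[r,1]}h$, we have $\Gamma\le\int_r^{6r}u_+$. Also $\|u\|_{L^2(\ell,1)}\le J^{7/6}$. The claim follows because $7/(6\gamma)<5/4$. ∎

## 4. The Burgers limit has a trap

### 4.1. Convergence of bounded trajectories

As $\delta\to0$, the anti-diffusive layer turns into a nonlinear boundary condition. The limit problem is
$$
V_t+\beta VV_x=V_{xx},\qquad V_x(1,t)=\mu y+\frac\beta3y^2,\qquad y=V(1,t),\tag{4.1}
$$
with $\mu=4m(1)/\pi^2$. A *weak solution* on $(x_-,1)$ is a function $V\in L^\infty_tL^2_x\cap L^2_tH^1_x$, weakly continuous in $L^2$, such that
$$
\frac d{dt}\int V\varphi+\int V_x\varphi'-\frac\beta2\int V^2\varphi'=\Big(\mu y-\frac\beta6y^2\Big)\varphi(1)\tag{4.2}
$$
for all $\varphi\in H^1(x_-,1)$ with $\varphi(x_-)=0$.

**Lemma 4.1 (Compactness).** *Let $\delta_n\to0$, $\beta_n\to\beta$ in $[0,1]$, and $t_n\to t_\infty<\infty$. Let $m_n$ be bounded in $W^{1,\infty}$, with $4m_n(1)/\pi^2\to\mu$. Fix $x_-\in[0,1)$ and a smooth function $g$ that vanishes near $1$. Suppose that $z_n\in C([0,t_n];L^2)\cap L^2(0,t_n;H^2\cap H^1_0)$ satisfies*
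$$
\sup_t\|z_n\|^2+\int_0^{t_n}\|Lz_n\|^2dt\le C,
$$
*and that $v_n=z_n+g$ satisfies (2.2), with parameters $(\delta_n,m_n,\beta_n)$, for test functions supported in $(x_-,1]$. Then, along a subsequence, there is a weak solution $V$ on $(x_-,1)$ such that:*

*(i) $v_n(s_n)\rightharpoonup V(s)$ in $L^2(x_-,1)$ whenever $s_n\in[0,t_n]$ and $s_n\to s$;*

*(ii) $v_n(t)\to V(t)$ in $L^2(x_-,1)$ for almost every $t<t_\infty$.*

*If $x_-=0$, then $V(0,t)=g(0)$.*

*Proof.* By Lemma 2.1, $v_n=\tilde v_n-y_n\Theta_n$, where $\tilde v_n=\tilde z_n+g$ is bounded in $L^2_tH^1_x$, $\tilde v_n(0,t)=g(0)$, and $y_n=\tilde v_n(1,t)$. In particular, $v_n-\tilde v_n\to0$ in $L^2_tL^2_x$.

Let $\varphi$ be smooth, supported in $(x_-,1]$, and constant near $1$. We test with $\varphi_n=\varphi(1-\Theta_n)$. Since $L\Theta_n=0$,
$$
L\varphi_n=(1-\Theta_n)L\varphi-2\delta_n\varphi'\Theta_n'\to-\varphi'\quad\text{uniformly}.
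$$
Also $\varphi_n\to\varphi$ in $L^2$, and $\delta_n^{1/2}\|\varphi_n'\|+\|\varphi_n'\|_{L^1}$ is bounded. By (2.2) and (2.4),
$$
\Big|\frac d{dt}\int v_n\varphi_n\Big|\le C_\varphi(1+\|Lz_n\|).
$$
The Arzelà–Ascoli theorem and a diagonal argument give (i).

For each $\kappa>0$, the norm $\|f\|_{L^2}$ is bounded by $\kappa\|f\|_{H^1}$ plus a sum of finitely many Fourier coefficients of $f$ in absolute value. Hence (i) and the $L^2_tH^1_x$ bound give $\tilde v_n\to V$ in $L^2_tL^2(x_-,1)$. By interpolation, the convergence also holds in $L^2_tC([x_-,1])$. This proves (ii) along a further subsequence, as well as the assertion at $x=0$ and the convergence $y_n\to y$ in $L^2_t$.

It remains to pass to the limit in (2.2), in the sense of distributions in $t$. On the support of $\varphi'$ we have $Lv_n\rightharpoonup-V_x$, so $\int Lv_nL\varphi_n\to\int V_x\varphi'$. In the term containing $m_n$, only the product of the two factors $\Theta_n'$ survives. Thus (2.3) gives
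$$
\delta_n\int m_n\,\partial_xv_n\,\varphi_n'\to\mu y\varphi(1).
$$
Finally, $|\tilde v_n-y_n|\le(1-x)^{1/2}\|\partial_x\tilde v_n\|$ and $\int(1-\Theta_n)^2\Theta_n'=1/3$. Therefore
$$
\int v_n^2\varphi_n'\to\int V^2\varphi'-\frac13y^2\varphi(1).
$$
This proves (4.2) for a dense class of $\varphi$. ∎

### 4.2. The barrier

Let $\beta=1$ and $\mu\in[\mu_1,\mu_2]$, where $\mu_1>\mu_*$. Choose $r\le1/12$ with $\mu_1(1-6r)>\mu_*$, and let $\vartheta$ attain the minimum in (1.4). On $I=(6r,1]$, define
$$
b(x)=-k\cot\frac{k(x-6r)}{2},\qquad k=\frac{2\vartheta}{1-6r}.
$$
Then $b'=(b^2+k^2)/2>0$, $b''=bb'$, $b(1)>0$, and $b\to-\infty$ as $x\downarrow6r$. Moreover,
$$
\sigma:=\mu b(1)+\frac{b(1)^2}{3}-b'(1)=b(1)\Big(\mu-\frac{\mu_*}{1-6r}\Big)>0 .
$$
The trap is a neighborhood of the set $\{V\ge b\}$. We write $\|\cdot\|_I$ for the $L^2(I)$ norm.

**Lemma 4.2 (The trap is invariant, and a drop of the potential leads into it).** *Let $V$ be a weak solution on $(4r,1)\times[0,t_\infty]$, with $t_\infty\le1$. Let $H$ be continuous, with $H_x=V$ and $H_t=V_x-V^2/2$. Set $w=(b-V)_+$ on $I$. There are $\eta\in(0,\|b_+\|_I/4]$ and $C_1$, depending only on $r,\mu_1,\mu_2$, such that:*

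*(i) if $\|w(s)\|_I\le\eta$, then $\|w(t)\|_I\le e^{-(t-s)/2}\eta$ for $t\ge s$;*

*(ii) for every $t$,*
$$
\|w(t)\|_I^2\le C_1\exp\Big(\tfrac14\big[\sup_IH(\cdot,t)-\inf_IH(\cdot,0)\big]\Big)\|w(0)\|_I^2 .
$$

*Proof.* Where $w>0$, it satisfies
$$
w_t=w_{xx}-Vw_x-b'w,\qquad w_x\big|_{x=1}=-\sigma+\Big(\mu+\frac{2b}{3}\Big)w-\frac{w^2}{3}.
$$
Let $\omega=e^{-\kappa H}$, so that $\omega_x=-\kappa V\omega$ and $\omega_t=\kappa\omega(V^2/2-V_x)$. Multiply the equation by $\omega w$ and integrate by parts. The terms containing $V_x$ add up to $(\frac12-\kappa)\int_I\omega V_xw^2$. Substituting $V_x=b'-w_x$ and integrating by parts once more gives
$$
\begin{aligned}
\frac12\frac d{dt}\int_I\omega w^2&+\int_I\omega\Big[w_x^2+\Big(\frac12+\kappa\Big)b'w^2+\frac\kappa6\Big(\frac12-\kappa\Big)(V^2+2bV)w^2\Big]\\
&=\omega\Big[-\sigma w+\Big(\mu+\frac b6+\frac{\kappa b}{2}\Big)w^2-\frac\kappa6w^3\Big]_{x=1}.
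\end{aligned}\tag{4.3}
$$

For (i), take $\kappa=0$. Since $\sigma$ is bounded below by a positive constant, the right side is at most
$$
Cw(1)^4\le4C\|w\|_I^2\|w_x\|_I^2 .
$$
For small $\eta$, it follows that $\frac d{dt}\|w\|_I^2\le-\|w_x\|_I^2\le-\|w\|_I^2$ as long as $\|w\|_I\le2\eta$.

For (ii), take $\kappa=1/4$. Where $V<b$, we have $V^2+2bV\ge V^2/2-2b(1)^2$. Also
$$
\omega w^2\big|_{x=1}\le\int_I\omega\big(2w|w_x|+|V|w^2/4\big).
$$
Young's inequality gives $\frac d{dt}\int_I\omega w^2\le C\int_I\omega w^2$, which proves (ii). ∎

## 5. Above the threshold, no input escapes

While the size $J$ stays bounded, the plant follows the Burgers limit and cannot leave the trap. A large input may take it out of this regime. But $J$ must decrease again before the state can approach zero. Theorem 3.5 then forces a large drop of the potential, and Lemma 4.2(ii) returns the state to the trap.

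Fix a class $\{\|m\|_{W^{1,\infty}}\le M,\ m(1)\ge m_1\}$ with $m_1>m_*$. Choose $r,b,\eta$ as in Section 4.2, with $\mu_1=4m_1/\pi^2$ and $\mu_2=4M/\pi^2$. Set $c_0=\min\{1,\|b_+\|_I/4\}$. We call a time $t$ *marked* if
$$
\|(b-v(t))_+\|_I\le\eta .
$$

**Proposition 5.1 (One step of the trapping argument).** *For each $R>0$ there are $A>3$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $v$ be a trajectory with $\|v(0)\|\le R$. Suppose that $J\le A$ on $[t_0,t_1]$, that $t_1-t_0\le1$, and that either $t_0$ is marked or $J(t_0)=A$. Then:*

*(a) $\|v(t_1)\|>c_0$;*

*(b) if $t_1-t_0=1$, some time in $[t_0+1/2,t_1]$ is marked.*

*Proof.* We first choose $A$. If $A$ is large compared with $R$ and $J(t_0)=A$, Theorem 3.5 gives
$$
\underline h(t')\le\inf_Ih(\cdot,t_0)-cA^\gamma,\qquad t_0\le t'\le\min\{t_0+1/2,t_1\}.
$$
If (a) or (b) fails, there is then a time $s$ in the same interval with
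$$
\sup_Ih(\cdot,s)\le\inf_Ih(\cdot,t_0)-cA^\gamma+C.\tag{5.1}
$$
When $t_1-t_0\ge1/2$, this follows from Lemma 3.2. Otherwise it is (a) that fails, so $h(\cdot,t_1)$ oscillates by at most $c_0$, and we take $s=t_1$. With the constants of (5.1), fix $A$ so large that
$$
C_1e^{(C-cA^\gamma)/4}\big(2\|b_+\|_I^2+2A^3\big)\le\eta^2.\tag{5.2}
$$

Suppose the proposition fails for trajectories $v_n$ with $\delta_n\to0$. Translate their intervals $[t_0,t_1]$ to $[0,t_n]$. After passing to a subsequence, the same alternative holds at time $0$ for all $n$, the same conclusion fails, and $t_n$ and $m_n(1)$ converge. By (3.3), Lemma 4.1 applies with $z_n=\zeta_3^2v_n$, $g=0$ and $x_-=4r$. Let $V$ be the limit and $w=(b-V)_+$.

Normalize the potentials by $h_n(1,0)=0$. Passing to the limit in (2.6), for $\psi\in C_c^\infty(4r,1)$, gives a potential $H$ as in Lemma 4.2. By Lemma 4.1(i), $h_n(\cdot,s_n)\to H(\cdot,s)$ uniformly on $[4r,1]$ whenever $s_n\to s$.

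We claim that $\|w(s)\|_I\le\eta$ for some $s\le\min\{1/2,t_\infty\}$. If time $0$ is marked for each $v_n$, weak lower semicontinuity gives the claim with $s=0$. In the other alternative, (5.1) passes to the limit, and $\|w(0)\|_I^2\le2\|b_+\|_I^2+2A^3$. The claim then follows from Lemma 4.2(ii) and (5.2).

By Lemma 4.2(i), $\|w(t_\infty)\|_I\le\eta$. Hence
$$
\liminf_n\|v_n(t_n)\|\ge\|V(t_\infty)\|_I\ge\|b_+\|_I-\eta>c_0,
$$
so (a) holds for large $n$. If $t_n=1$, then $\|w(t)\|_I<\eta$ for $t\in(1/2,1)$, and Lemma 4.1(ii) gives (b) for large $n$. This is a contradiction. ∎

*Proof of Theorem 1.1(i).* Let $\|v(0)\|\le R$ and $\delta\le\delta_0$. We show that
$$
t_0\text{ is marked or }J(t_0)\ge A\quad\Longrightarrow\quad\|v(t)\|>c_0\ \text{ for all }t\ge t_0.\tag{5.3}
$$
Suppose that $\|v(t_*)\|\le c_0$ for some $t_*\ge t_0$. Then $J(t_*)<3<A$. If $J\ge A$ somewhere in $[t_0,t_*]$, replace $t_0$ by the last such time. Now $J\le A$ on $[t_0,t_*]$, and either $t_0$ is marked or $J(t_0)=A$. As long as $t_*-t_0>1$, Proposition 5.1(b) replaces $t_0$ by a marked time at least $1/2$ later. After finitely many steps, $t_*-t_0\le1$, and Proposition 5.1(a) gives a contradiction. This proves (5.3).

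For the first assertion of the theorem, take $R=\|b_+\|_I+1$ and
$$
\mathcal O=\{v_0:\ \|v_0\|<R,\ \|(b-v_0)_+\|_I<\eta\}.
$$
This set is open and contains $b_+$ extended by zero. For the second assertion, take $K=A^{3/2}$, so that the hypothesis gives $J(t_0)\ge A$. In both cases, (1.5) follows from (5.3) after undoing the scaling. ∎

*Proof of Corollary 1.2.* If $u$ is a trajectory for $\lambda$, then $\ell^3u(1-\ell+\ell x,\ell^4t)$ is a trajectory for $\ell^2\lambda(1-\ell+\ell x)$. Fix a constant $m>m_*$ and a large $N$. Define $\lambda_1$ on $[1-\ell,1]$ so that its rescaling is $\lambda_{N,m}$, and join it linearly to $\lambda_0$ on $[1-2\ell,1-\ell]$. The claim follows from Theorem 1.1(i) and its uniformity in $m$. ∎

## 6. Below the threshold, one input suffices

### 6.1. Constant inputs

Take $U_2=0$ and a constant boundary value $v(0,t)=U$. The scaled plant is
$$
\frac d{dt}\int v\varphi+\mathfrak a(v,\varphi)=\frac\beta2\int v^2\varphi',\qquad \mathfrak a(v,\varphi)=\int\big(\delta^2v''\varphi''+(1-2S^2-\delta m)v'\varphi'\big),\tag{6.1}
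$$
for all $\varphi\in H^2\cap H^1_0(0,1)$. For $z=x-\Theta$ we have $Lz=-T$, so (2.1) and (2.3) give $\limsup_{\delta\to0}\mathfrak a(z,z)\le1-\mu$. This proves the instability for $m(1)>\pi^2/4$ stated in Section 1.1.

**Lemma 6.1 (Uniform bounds and an absorbing ball).** *Fix any $m\in W^{1,\infty}(0,1)$, and let $g(x)=U(1-\zeta(4x-1))$. For small $\delta$, problem (6.1) is globally well posed in $L^2$, and $z=v-g$ satisfies*
$$
\frac d{dt}\|z\|^2+\frac12\|Lz\|^2\le C_U(1+\|z\|^2).\tag{6.2}
$$
*If $\beta=1$ and $U=0$, every solution enters a ball $\{\|v\|\le R_0\}$ with $R_0$ independent of $\delta$.*

*Proof.* Let $\mathfrak q(p)=\int(\delta^2p'^2+(1-2S^2)p^2)$. Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ near $0$ and $\chi_1=0$ on $[1/2,1]$. By (2.1), $\mathfrak q(\chi_2p)\ge0$. For small $\delta$ we have $1-2S^2\ge1/2$ on $[0,1/2]$, so $\mathfrak q(\chi_1p)\ge\delta p(0)^2/2$. Also
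$$
\mathfrak q(\chi_1p)+\mathfrak q(\chi_2p)\le\mathfrak q(p)+C\delta^2\|p\|^2 .
$$
Using (2.1) again gives $\|Bp\|^2\le3\mathfrak q(p)+C\delta^2\|p\|^2$. With (2.4), we obtain
$$
\mathfrak a(z,z)\ge\tfrac14\|Lz\|^2-C_0\|z\|^2,\qquad z\in H^2\cap H_0^1 .
$$
Moreover, $|\mathfrak a(g,z)|\le C_U\|z\|$ and $\int v^2z_x=-\int(2gg'z+g'z^2)$. This gives (6.2). Existence follows by the Galerkin method and uniqueness by the usual energy estimate.

For the absorbing ball we use the background-flow method of [12]. Let $\Lambda=2C_0+2$ and $\ell=1/(64\Lambda)$. Let $\varrho$ be a smooth probability density on $[0,1]$, supported in $[0,\ell]$, with $\varrho(0)=1$. Define $\phi\in H^2\cap H_0^1$ by $\phi'=\Lambda(1-\varrho)$. Since $\phi'(0)=0$, (2.1) and (2.4) give $|\mathfrak a(v,\phi)|\le C(\|Lv\|+\|v\|)$. Lemma 2.1 gives $|v(x)|\le4\sqrt x\,\|Lv\|$. Therefore
$$
\begin{aligned}
\frac12\frac d{dt}\|v-\phi\|^2&=-\mathfrak a(v,v)+\mathfrak a(v,\phi)-\frac12\int\phi'v^2\\
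&\le-\frac18\|Lv\|^2-\|v\|^2+C(\|Lv\|+\|v\|)\le C-\frac12\|v\|^2 ,
\end{aligned}
$$
which proves the last claim. ∎

### 6.2. Control of the limit problem

We use the following classical facts about (4.1) on $(0,1)$ with a constant boundary value $V(0,t)=U$; see [13, Ch. V]. Weak solutions exist, are unique, and obey the comparison principle. At positive times they are classical and depend continuously, in $C^1$, on $U$ and on the initial state in $L^2$. Bounded solutions are bounded in $C^{2+\alpha}$ away from the initial time.

We also use Zelenyak's theorem [14]. For a smooth scalar uniformly parabolic equation on an interval, with smooth separated Dirichlet or nonlinear Robin conditions and no explicit time dependence, every solution bounded in $C^{2+\alpha}$ converges in $C^2$ to a steady state.

**Lemma 6.2 (A single pulse suffices).** *Let $\mu<\mu_*$, $\beta\in\{0,1\}$ and $V_0\in L^2(0,1)$. There is a boundary value $U(t)$, constant on some interval $[0,t_1]$ and zero afterwards, for which the solution of (4.1) starting from $V_0$ tends to zero in $L^2$.*

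*Proof.* Let $\beta=0$. The Dirichlet–Robin Laplacian has at most one nonnegative eigenvalue, because its form is negative definite on the codimension-one subspace $H^1_0$. Its top eigenfunction has nonzero derivative at $0$. A suitable constant on $[0,1]$ therefore cancels the top mode, and the other modes decay.

Now let $\beta=1$. A steady state with $V(1)=y$ solves
$$
V'=\tfrac12V^2-f(y),\qquad f(y)=\tfrac16y^2-\mu y .
$$
It is either constant or has nowhere vanishing derivative. If $y=0$, it vanishes identically. For large $y$, it exists on $[0,1]$ and exceeds $\sqrt{2f(y)}$. Constants below $-3|\mu|$ are subsolutions. By comparison, every solution with constant $U$ is bounded away from the initial time, and hence converges to a steady state.

*For $U$ sufficiently negative, every steady state is negative.* Otherwise $y>0$ and $V$ crosses zero upward, so $f(y)=-k^2/2$ for some $k>0$. Then
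$$
V(x)=-k\cot\frac{k(x+\xi)}2,\qquad 0<\xi\le\frac2{|U|},\qquad \vartheta:=\frac{k(1+\xi)}2\in\Big(\frac\pi2,\pi\Big).
$$
It follows that
$$
\mu=\frac{k^2}{2y}+\frac y6=\frac{\vartheta\,(|\tan\vartheta|+|\cot\vartheta|/3)}{1+\xi}\ge\frac{\mu_*}{1+2/|U|}.
$$
For large $|U|$ this contradicts $\mu<\mu_*$.

*For $U>3|\mu|$, every steady state is positive.* Otherwise $y<0$ and $V'<0$, so $V^2<2f(y)$ on $[0,1]$. At $x=1$ this gives $|y|<3\mu$. At $x=0$ it then gives $U^2<2f(y)<9\mu^2$, a contradiction.

We can thus choose $U_-<0<U_+$ and $t_1$ so that $V(\cdot,t_1)$ is negative for $U=U_-$ and positive for $U=U_+$. Apply a value $U\in[U_-,U_+]$ until time $t_1$, and zero afterwards. Let $\mathcal P_\pm$ be the set of values $U$ for which, at some time $t>t_1$,
$$
\pm V_x(0,t)>0\quad\text{and}\quad\pm V(\cdot,t)>0\ \text{ on }(0,1].
$$
These sets are relatively open. By the strong maximum principle and Hopf's lemma, they are disjoint and $U_\pm\in\mathcal P_\pm$. By connectedness, some $U$ lies in neither. The corresponding solution converges in $C^1$ to a steady state that vanishes at $0$. If that state were nonzero, its derivative would have a strict sign, which would put $U$ in $\mathcal P_+\cup\mathcal P_-$. Hence it is zero. ∎

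### 6.3. Proof of Theorem 1.1(ii)

We first show that there are $\eta_1,\delta_1>0$ such that, for $\delta\le\delta_1$, every state with $0<\|v_0\|\le\eta_1$ can be steered by a piecewise constant input to a state of norm at most $\|v_0\|/2$.

Otherwise there are counterexamples $v_{0,n}$ with $\delta_n\to0$ and $\beta_n=\|v_{0,n}\|\to0$. Along a subsequence, $v_{0,n}/\beta_n\rightharpoonup V_0$. Choose $U(t)$ for $V_0$ by Lemma 6.2 with $\beta=0$, and apply the input $\beta_nU(t)$. Then $v_n/\beta_n$ solves (6.1) with $\beta=\beta_n$ and boundary value $U(t)$. By (6.2), Lemma 4.1 applies with $x_-=0$ on each bounded interval where $U$ is constant. By uniqueness, the limit is the solution from Lemma 6.2. Strong convergence at a suitable large time gives $\|v_n(t)\|<\beta_n/2$ for large $n$, a contradiction.

The same argument, with $\beta_n=1$ and no normalization, shows that for small $\delta$ every state with $\|v_0\|\le R_0$ can be steered into the ball of radius $\eta_1$.

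Now fix a small $\delta$ and any initial state. By Lemma 6.1, the zero input brings the state into the ball of radius $R_0$. We steer it into the ball of radius $\eta_1$, and then halve its norm finitely many times until $\|v\|\le\rho/N^2$. ∎

## 7. Conclusion

The smallness assumption in the local stabilization theorem of [1] cannot be removed for general $\lambda\in W^{1,\infty}(0,1)$. A thin anti-diffusive layer behind a diffusive region can hold the state away from zero against all inputs at the opposite end. In the family (1.3) with $N$ large, this happens for $m(1)>m_*$ and does not happen for $m(1)<m_*$.

We have not treated the borderline value $m(1)=m_*$. The global steering below the threshold is open loop until the local feedback takes over. Finally, the trapping coefficients change sign. Theorem 1.3 restricts the reachable set for constant positive $\lambda$ as well, but we do not decide whether those plants can be steered to the origin from every state.

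## Appendix A. Differentiation of the functionals in time

On each interval $(\xi,1)$ with $\xi>0$, a trajectory satisfies $v\in C_tL^2_x\cap L^2_tH^2_x$. Hence $h\in C_tH^1_x\cap L^2_tH^3_x$. By (2.5), $h_t$ is square integrable in time with values in the dual of $\{\psi\in H^1(\xi,1):\psi(\xi)=0\}$.

Mollification in time preserves the condition $h_x(1,t)=0$, and the chain rule holds for the mollified potentials. The variational derivatives of $\int\zeta_j^4v^2$, $W$ and $Z$ converge in $L^2_tH^1_x$ as the mollification is removed. Indeed, the only nonlinear terms of top order in their derivatives are $vv_x$ and $v^3$, and
$$
\|vv_x\|\le C\|v\|^{5/4}\|v\|_{H^2}^{3/4},\qquad \|v^3\|\le C\|v\|^{5/2}\|v\|_{H^2}^{1/2}
$$
on $(\xi,1)$. This justifies the identities of Section 3.

In Lemma 4.2, $e^{-H/2}$ solves the heat equation, so $V$ is smooth in the interior. Thus $w$ vanishes near $x=6r$, locally uniformly in $t\in(0,t_\infty)$. By (4.2), $V_t$ is square integrable with values in the dual of the test space, so $V\in C([0,t_\infty];L^2(I))$. Moreover, $H_t$ and $w^2$ belong to $L^2_tL^2_x$, and $\omega w\in L^2_tH^1_x$ locally in time. The same mollification gives (4.3) on compact subintervals of $(0,t_\infty)$, and the resulting estimates extend to the endpoints by continuity.
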